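\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1~}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Lower bounds for well-separated clique-partitions\\ of random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kahle, Tian and Wang control cliques in perturbed random geometric graphs by means of a \emph{well-separated clique-partitions family}. This is a cover of the vertices by a few classes, each a union of mutually non-adjacent cliques that lie in balls of radius $r/2$ centered at vertices. They show that $\beta^2$ classes suffice, where $\beta$ is the Besicovitch constant of the underlying space. We ask how far this bound can be lowered.

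In general it can be lowered by at most a constant factor. We construct compact geodesic doubling spaces with arbitrarily large $\beta$ on which, for suitable radii, the random geometric graph needs $\Omega(\beta^2)$ classes with high probability. For uniform points in the unit square, with $r\to0$ and under their density condition, the minimum number of classes is exactly $7$ with high probability. Here the lower bound comes from a coloring theorem: if the plane is covered by compact subsets of discs of diameter $1$, and sets of equal color are at distance at least $1$, then seven colors are needed. The sets may be disconnected and may have arbitrary boundaries.
\end{abstract}

\section{Introduction}

A random geometric graph joins two random points of a metric space when their distance is at most $r$ \cite{Pen}. Parthasarathy, Sivakoff, Tian and Wang \cite{PSTW} proposed to model noisy networks by deleting and inserting edges of such a graph at random. Cliques in the resulting graph are hard to count, because one clique can mix geometric edges with inserted ones.

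Kahle, Tian and Wang \cite{KTW} overcome this with a decomposition. They cover the vertices by classes, each of which splits into small cliques with no geometric edge between them. Inside a class, every edge between two of these cliques is known to be an inserted one. They call the cover a \emph{well-separated clique-partitions family}, and they obtain one with $\beta^2$ classes by applying the Besicovitch covering lemma twice. Their bounds on edge clique numbers, and hence their metric recovery theorem, pass through a pigeonhole step that loses a factor equal to the number of classes. The decomposition is also the main tool of their later paper \cite{KTW2}. It is natural to ask whether the second factor of $\beta$ is needed, and what the true number is in a familiar space.

The question has relatives in graph coloring. A partition of a graph into disjoint unions of cliques is a subcoloring \cite{AJHL}, and Isbell's hexagonal coloring gives every unit disk graph a subcoloring with seven colors \cite{MW}. Lower bounds lead to variants of the Hadwiger--Nelson problem \cite{Soi}. Suppose that the plane is covered by pieces of diameter at most $1$, with equally colored pieces at distance at least $1$. A density bound of Keleti, Matolcsi, Oliveira and Ruzsa \cite{KMOR} shows that five colors are needed. Woodall \cite{Woo} and Townsend \cite{Tow} obtain six for map-type colorings. Seven is known under further hypotheses. Thomassen \cite{Tho} treats the faces of a plane graph when both inequalities are strict. Voronov \cite{Vor} treats arbitrary colorings that avoid a whole interval of distances. Sokolov and Voronov \cite{SV} treat maps with trivalent vertices whose boundaries contain no unit-circle arcs. The covers that arise as limits of well-separated clique-partitions need not satisfy any of these hypotheses.

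\myparagraph{Our work.}
Theorem \ref{thm:quad} shows that the bound $\beta^2$ is optimal up to an absolute constant in the setting of \cite{KTW}. The space is built from trees with $b^2$ leaves whose edges are thickened into bundles of wires. The wiring encodes a graph of large girth and chromatic number $b^2$ in small variations of the distances between leaves. A well-separated clique-partitions family must color this whole graph. The Besicovitch constant only sees subgraphs with one vertex per leaf, and these are forests.

Theorem \ref{thm:square} shows that in the unit square, for $r\to0$ and under the density condition of \cite{KTW}, the optimal number of classes is exactly $7$ with high probability. The general bound is at least $36$ there. The upper bound is the hexagonal coloring. The lower bound rests on Theorem \ref{thm:seven}, a seven-color theorem that needs no gap between diameter and separation, no connectivity, and no regularity of boundaries. In their place it assumes that no point of a piece is at distance $1$ from two other points of that piece, which is automatic inside a disc of diameter $1$.

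Both results concern the decomposition itself. We do not claim that the constants in the edge clique bounds of \cite{KTW} are optimal.

\section{Preliminaries}
\label{sec:prelim}

Let $\X=(X,d)$ be a compact geodesic metric space, and let $B_t(x)$ denote the closed ball of radius $t$ about $x$. A measure $\mu$ is \emph{$L$-doubling} if $0<\mu(B_{2t}(x))\le L\mu(B_t(x))<\infty$ for all $x$ and all $t>0$. Given $n$ independent points $V$ from a doubling probability measure $\mu$, the random geometric graph $G^*=G^*_\X(r)$ joins the pairs at distance at most $r$. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $n\to\infty$. We write $[m]=\{1,\dots,m\}$.

\begin{definition}[{\cite[Definition 3.4]{KTW}}]\label{def:ws}
A \emph{well-separated clique-partitions family} of $G^*$ is a cover $V=P_1\cup\dots\cup P_k$, with a partition of each $P_i$ into \emph{clusters}, such that
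\begin{itemize}
\item[(a)] every cluster lies in $B_{r/2}(v)$ for some $v\in V$;
\item[(b)] points in different clusters of the same $P_i$ are at distance greater than $r$.
\end{itemize}
We write $w(G^*)$ for the least possible $k$.
\end{definition}

In \cite{KTW}, condition (b) is phrased with the term ``Hausdorff distance''. It is explained, proved and used there in the form above, namely that $G^*$ has no edge between the two clusters. Removing a point from a class preserves (a) and (b). We may therefore take the classes to be disjoint and regard them as colors.

The \emph{Besicovitch constant} $\beta(\X)$ is the least $k$ with the following property: for every $P\subseteq X$ and $\delta>0$, the set $P$ is covered by $k$ families of pairwise disjoint closed $\delta$-balls centered in $P$.

\begin{lemma}[{\cite[Lemma 3.5]{KTW}}]\label{lem:KTW}
For every sample $V$ and every $r$, we have $w(G^*)\le\beta(\X)^2$.
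\end{lemma}

The main theorems of \cite{KTW} add the following hypothesis, which Lemma \ref{lem:KTW} does not need.

\begin{description}
\item[{\sf Assumption-A}:] There are $s\ge 13\ln n/n$ and a constant $\rho$ such that every $x\in X$ satisfies $\mu(B_{r/2}(x))\ge s$ ({\sf Density-cond}) and $\mu(B_{r/2}(x))\le\rho s$ ({\sf Regularity-cond}).
\end{description}

We will compute $\beta$ as a chromatic number. A set is \emph{$\delta$-separated} if its pairwise distances exceed $\delta$. Two of its points \emph{conflict} if their distance is at most $2\delta$.

\begin{claim}\label{claim:beta}
$\beta(\X)$ is the least $k$ such that, for every $\delta>0$, every $\delta$-separated set has a $k$-coloring in which conflicting points get different colors.
\end{claim}
\begin{proof}
In a geodesic space, two closed $\delta$-balls are disjoint exactly when their centers are more than $2\delta$ apart. The $\delta$-balls about a maximal $\delta$-separated subset of $P$ cover $P$, so a coloring of this subset gives the required families. Conversely, if $P$ is $\delta$-separated, then every point of $P$ must be used as a center, so the families give a coloring.
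\end{proof}

For example, a regular pentagon together with its center shows that $\beta([0,1]^2)\ge6$.

\myparagraph{Organization of paper.}
Section \ref{sec:quad} treats general doubling spaces and Section \ref{sec:plane} treats the plane. They can be read independently. Three routine proofs are deferred to the appendices.

\section{A quadratic lower bound in doubling spaces}
\label{sec:quad}

\begin{theorem}\label{thm:quad}
There is an absolute constant $C$ such that for every integer $b\ge2$ there is a compact geodesic space $\X$ with $\beta(\X)\le Cb$, whose length measure $\lambda$ is finite and doubling, and for which
\[
w\big(G^*_\X(r)\big)\ \ge\ b^2\ \ge\ \beta(\X)^2/C^2\qquad\text{w.h.p.}
\]
in each of the following two settings, for a suitable $r=r(n)=\Theta(\ln n/n)$.
\begin{itemize}
\item[(A)] The points are sampled from the normalized length measure.
\item[(B)] The points are sampled from a suitable measure $\mu_n$ that is $L$-doubling and satisfies {\sf Assumption-A}, with $L$ and $\rho$ independent of $n$.
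\end{itemize}
\end{theorem}

\myparagraph{Remark.}
Setting (A) satisfies the hypotheses of Lemma \ref{lem:KTW} with a fixed space and a fixed measure. In particular $\beta(\X)\ge b$. Setting (B) shows that {\sf Assumption-A} does not help, but there the measure depends on $n$. The constants $L$ and $\rho$, and those in $\Theta(\cdot)$, depend on $b$. The proof uses the requirement in Definition \ref{def:ws}(a) that the centers be sample points. We do not know the optimal bound when arbitrary centers are allowed.

\medskip
We first build a finite metric graph $Y$ and bound its Besicovitch constant. The space $\X$ will consist of scaled copies of $Y$ attached to an interval.

\subsection{The metric graph $Y$}

By a theorem of Erd\H{o}s \cite{Erd}, there are graphs with arbitrarily large girth and chromatic number. Deleting vertices one at a time, we obtain a graph $H$ with
\[
\chi(H)=b^2,\qquad \operatorname{girth}(H)>b^2 .
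\]
Fix a proper $b^2$-coloring of $H$, with color classes $U_c$ indexed by $c=(i,j)\in[b]^2$. We call $U_c$ a \emph{part} and $i$ its \emph{group}.

A \emph{lane} is a pair $\{u,v\}$ that is an edge of $H$, or whose two vertices lie in different parts of one group. Number the lanes $1,\dots,N$, and number the vertices of each $U_c$ by $1,\dots,|U_c|$. Every vertex is in a lane, no lane has both vertices in $U_c$, and some lane avoids $U_c$. Hence $|U_c|<N$. Define $F_c:[N]\to[N]$ by
\[
F_c(e)=\begin{cases}u&\text{if the lane $e$ contains the vertex $u\in U_c$,}\\ N&\text{if $e$ avoids $U_c$.}\end{cases}
\]
Every self-map of $[N]$ is a composition of adjacent transpositions and copies of the map that sends $2$ to $1$ and fixes the rest. After padding with identities, there is therefore a common $\ell\ge N$ such that
\[
F_c=g_{c,\ell}\circ\dots\circ g_{c,1},\qquad\text{where } |g_{c,z}(y)-y|\le1\ \text{ for all } c,z,y .
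\]
Put $h=\ell+6N+2$.

A \emph{row} of width $m$ is a path with vertices in positions $1,\dots,m$. Its edges are called \emph{rungs} and have length $2$. Different rows are joined by edges called \emph{rails}, of length $1$. The graph $Y$ has the following pieces.

\begin{description}
\item[Stalk.] Start with a row of width $N$, the \emph{root}. The stalk is an edge of length $1$ from its first vertex to a new vertex, the \emph{base point}.
\item[Trunks.] For $i\in[b]$, trunk $i$ has rows $0,\dots,h-1$ of width $N$, where row $0$ is the root. Rails join equal positions in consecutive rows. The last row is the \emph{junction} $J_i$.
\item[Branches.] For $c=(i,j)$, branch $c$ has rows $0,\dots,h$, where row $0$ is $J_i$. For $1\le z\le\ell$, row $z$ has width $N$, and a rail joins each position $y$ of row $z-1$ to position $g_{c,z}(y)$ of row $z$. For $z>\ell$, row $z$ has width $|U_c|$, and a rail joins each of its vertices to the same position of row $z-1$. Finally, we delete the rungs of rows $h-2$, $h-1$ and $h$.
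\end{description}

We regard the edges as intervals and give $Y$ the path metric $d$. The portion of a branch from row $\ell+1$ onward is its \emph{ladder}. The rails of the ladder in position $u\in U_c$ form \emph{column $u$}, which ends in the \emph{terminal} $\hat u$. The last three rails of a column form a pendant path.

Collapsing each row to a point maps $Y$ onto a tree. For $c\ne c'$, the leaves corresponding to $c$ and $c'$ are at distance $D(c,c')$ in this tree, where $D(c,c')=2h$ within a group and $D(c,c')=4h-2$ otherwise.

\begin{lemma}\label{lem:lanes}
Let $u\in U_c$ and $v\in U_{c'}$ with $c\ne c'$. If $\{u,v\}$ is a lane, then $d(\hat u,\hat v)=D(c,c')$. Otherwise $d(\hat u,\hat v)\ge D(c,c')+2$.
\end{lemma}
\begin{proof}
A path from $\hat u$ to $\hat v$ projects to a walk in the tree. The number of its rails is thus at least $D(c,c')$ and has the same parity. So the path has length at least $D(c,c')+2$, unless it uses no rung and projects to the tree geodesic, in which case its length is $D(c,c')$. A path of the latter kind crosses its one or two junctions at a single position $e$. From position $e$ of the junction, the rails of branch $c$ lead to position $F_c(e)$ of row $\ell$. Such a path therefore exists exactly when $F_c(e)=u$ and $F_{c'}(e)=v$ for some $e$, that is, when $\{u,v\}$ is a lane.
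\end{proof}

For a point $x$ in a branch of group $i$, define its \emph{height} by $t(x)=d(x,J_i)$.

\begin{claim}\label{claim:height}
Let $x,x'$ be points in branches.
\begin{itemize}
\item[(i)] We have $t(x)\le h$. If $t(x)>\ell+2N$, then $x$ is in a ladder. If $t(x)>h-2$, then $x$ is on the pendant path of a column, at distance $h-t(x)$ from its terminal.
\item[(ii)] If $x,x'$ are in the same group, then $d(x,x')\le t(x)+t(x')+2N$. If moreover both are in ladders, then $d(x,x')\le t(x)+t(x')$.
\item[(iii)] If $x,x'$ are in different groups, then $d(x,x')\ge t(x)+t(x')+2h-2$.
\item[(iv)] Every point of $Y$ is within $h+2N$ of a terminal or of the base point.
\end{itemize}
\end{claim}
\begin{proof}
Every vertex of $H$ is in a lane, so every terminal is joined to its junction by a path of $h$ rails. Call such a path a \emph{track}. A point of a branch outside the ladder is within distance $1$ of a vertex in a row $z\le\ell$. That vertex is within $2(N-1)$ of a track along its row. So the height of the point is at most $\ell+2N$. Along a column the height equals the row number, interpolated linearly. On a rung of ladder row $z\le h-3$ it equals $z$ plus the distance to the nearer end, which is at most $h-2$. This proves (i).

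The first bound in (ii) follows by walking along the junction. For the second, move both points to their nearest columns $u$ and $v$. If these are in different branches, then $\{u,v\}$ is a lane, and we follow the path of Lemma \ref{lem:lanes}. If they are in the same branch, we cross in row $\ell$, for a total length of at most $t(x)+t(x')-2\ell+2N\le t(x)+t(x')$.

For (iii), any path from $x$ to $x'$ passes through both junctions, and these are $2h-2$ apart. For (iv), a point of a branch reaches a track within distance $2N-1$, and then a terminal within $h$. A point of a trunk reaches the base point within $1+2(N-1)+(h-1)+1$.
\end{proof}

\subsection{The Besicovitch constant of $Y$}

Because of the rungs, each piece of $Y$ looks like a portion of the square grid, however complicated its wiring is. This gives the following claim, proved in Appendix \ref{app:packing}.

\begin{claim}\label{claim:packing}
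There is an absolute integer constant $K$ such that, for every $\delta>0$, a $\delta$-separated set of diameter at most $4\delta$ in $Y$ has at most $K$ points in the stalk, in any one trunk, and in any one branch.
\end{claim}

Applied to all the pieces at once, this only gives $\beta(Y)=O(b^2)$. The next lemma is the main step.

\begin{lemma}\label{lem:betaY}
$\beta(Y)\le 6Kb$.
\end{lemma}
\begin{proof}
We use Claim \ref{claim:beta}. Let $Q\subseteq Y$ be $\delta$-separated. By Claim \ref{claim:packing}, the points of $Q$ in the stalk and the trunks can be colored greedily with $(b+1)K$ colors. We use these colors nowhere else.

Let $Q_i$ be the set of the other points of $Q$ in the branches of group $i$. From each $Q_i$ remove a point of least height. If $Q_i$ has ladder points, also remove one of least height among those. (The two points may coincide.) Give the at most $2b$ removed points private colors. Comparing a remaining point $x$ with the removed ones by Claim \ref{claim:height}(ii), we get
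\begin{equation}\label{eq:tall}
\delta<2t(x)+2N,\qquad\text{and}\qquad \delta<2t(x)\ \text{ if $x$ is in a ladder.}
\end{equation}

By Claim \ref{claim:packing}, one palette of $bK$ colors, reused for every group, resolves all conflicts within groups. We show that the conflicts between remaining points of different groups form a forest. Taking the product with a $2$-coloring of this forest then uses $(b+1)K+2b+2bK\le6Kb$ colors in all.

Let $x,x'$ be such a conflicting pair, with heights $t,t'$. Claim \ref{claim:height}(iii) and \eqref{eq:tall} give
\[
t+t'+2h-2\ \le\ d(x,x')\ \le\ 2\delta\ <\ 2(t+t')+4N .
\]
Thus $t+t'>2h-2-4N$. As $t,t'\le h$, both heights exceed $h-2-4N=\ell+2N$, so both points are in ladders. The second half of \eqref{eq:tall} now gives
\[
t+t'+2h-2\ \le\ d(x,x')\ \le\ 2\delta\ <\ 2(t+t').
\]
Hence $t+t'>2h-2$. It follows that $t,t'>h-2$ and that $\delta>2h-2$. So $x$ and $x'$ lie on the pendant paths of two terminals $\hat u$ and $\hat v$, and
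\[
d(\hat u,\hat v)=d(x,x')+(h-t)+(h-t')<2h+t+t'\le4h .
\]
By Lemma \ref{lem:lanes}, $\{u,v\}$ is a lane. Its vertices are in different groups, so it is an edge of $H$.

Two points on pendant paths of the same branch are within $2N+6<2h-2<\delta$ of each other, so $Q$ has at most one such point per branch. Therefore the conflicts in question form a copy of a subgraph of $H$ with at most $b^2$ vertices. Since $H$ has girth greater than $b^2$, this subgraph is a forest.
\end{proof}

\subsection{Proof of Theorem \ref{thm:quad}}

Let $|Y|$ be the total length of $Y$, and put $\theta_k=4^{-k}/|Y|$. Start from the interval $[0,1]$, which we call the \emph{spine}. For every $k\ge1$ and $j\in[2^k]$, attach a copy of $Y$ scaled by $\theta_k$, gluing its base point to the point $2^{-k}+j4^{-k}$. This is a copy of \emph{generation $k$}. Its length is $4^{-k}$, and the open spine interval of that length just left of its base point contains no other base point. With the path metric we obtain a compact geodesic space $\X$ of total length $2$, in which every copy is isometrically embedded.

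\myparagraph{The Besicovitch constant.}
Let $Q\subseteq X$ be $\delta$-separated. Call a copy \emph{large} if its length exceeds $\delta/4$. There are finitely many large copies, and their base points are more than $\delta/4$ apart. Going from left to right, use eight palettes of $\beta(Y)$ colors cyclically on them. Two copies with the same palette are then more than $2\delta$ apart.

The other points of $Q$ are within $\delta/4$ of the spine, so their projections to it are more than $\delta/2$ apart. Four more colors, used cyclically, suffice for them. Hence $\beta(\X)\le 8\beta(Y)+4\le 50Kb$.

\myparagraph{The length measure.}
Since $\X$ is geodesic and has diameter at least $1$, we have $\lambda(B_t(x))\ge\min\{t,1/2\}$. In the other direction, every edge of $Y$ is a shortest path between its ends. So a ball of radius $t$ meets each edge, and the spine, in length at most $2t$. Apart from the copy containing $x$, the copies that meet $B_t(x)$ have their base points in an interval of length $2t$. All but the leftmost of them therefore have total length at most $2t$. Thus
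\begin{equation}\label{eq:regular}
\min\{t,1/2\}\le\lambda(B_t(x))\le\min\{C_b\,t,\,2\}
\end{equation}
for a constant $C_b$ depending only on $b$. In particular $\lambda$ is doubling.

\myparagraph{Clean copies.}
The \emph{tip} of $u$ in a copy of generation $k$ is the segment of length $\theta_k/4$ ending at $\hat u$. The \emph{body} of the copy is what remains after removing its tips and its base point. The copy is \emph{clean} if $V$ meets all its tips and misses its body. We claim that
\begin{equation}\label{eq:clean}
\text{if $r=(4h-2)\theta_k$ and some copy of generation $k$ is clean, then $w(G^*)\ge b^2$.}
\end{equation}

Pick a sample point $x_u$ in each tip of the clean copy, and let $uv$ be an edge of $H$. By Lemma \ref{lem:lanes}, $d(x_u,x_v)\le r$. Tips of different parts are at distance at least $(2h-\frac12)\theta_k>r/2$. Since $u$ and $v$ are in different parts, no point of a tip of this copy is within $r/2$ of both $x_u$ and $x_v$. Every other sample point reaches these tips through the base point, so its distance to them is at least $(2h-\frac14)\theta_k>r/2$.

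By Definition \ref{def:ws}(a), $x_u$ and $x_v$ are therefore not in one cluster, and by (b) they have different colors. So every well-separated clique-partitions family induces a proper coloring of $H$. This proves \eqref{eq:clean}.

It remains to choose $k=k(n)$ and the measure. In both cases $r=(4h-2)\theta_k$.

\myparagraph{Case (A).}
Take $\mu=\lambda/2$, and let $k$ be the least integer with $n4^{-k}\le\frac12\ln n$.

\myparagraph{Case (B).}
Let $k$ be the largest integer with $n\theta_k\ge104\ln n$, and put $\kappa=1/(1664|Y|)$. Let $\mu=\mu_n$ have density $\kappa/Z$ on the bodies of generation $k$ and density $1/Z$ elsewhere, where $Z\in[1,2]$ is the normalizing constant. These densities lie in $[\kappa/2,1]$. By \eqref{eq:regular}, the doubling constant of $\mu_n$ is bounded in terms of $b$.

We check {\sf Assumption-A} with $s=\theta_k/8\ge13\ln n/n$. If $B_{\theta_k}(x)$ misses the bodies of generation $k$, then its measure is at least $\theta_k/2$. Otherwise, by Claim \ref{claim:height}(iv), $x$ is within $(h+2N+1)\theta_k$ of a terminal or base point of generation $k$. Then $B_{r/2}(x)$ contains a tip or a spine segment of length $\theta_k/4$, and so has measure at least $s$. {\sf Regularity-cond} follows from \eqref{eq:regular}.

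\myparagraph{A clean copy exists.}
In both cases $r=\Theta(\ln n/n)$, and generation $k$ has $2^k=\Theta(\sqrt{n/\ln n})$ copies. Their bodies have a common measure $m\le\ln n/(4n)$, and each of their tips has measure $\Theta(\ln n/n)$.

A given body is empty with probability $(1-m)^n\ge n^{-1/3}$ for large $n$. These events are pairwise non-positively correlated, because $(1-2m)^n\le(1-m)^{2n}$. Since $2^kn^{-1/3}\to\infty$, Chebyshev's inequality shows that w.h.p.\ some body of generation $k$ is empty.

Now condition on the sample points that fall in the bodies of generation $k$. These bodies have total measure at most $2^{-k}$, so w.h.p.\ at least $n/2$ sample points remain. The remaining points are independent, with law $\mu$ conditioned to avoid those bodies. The leftmost copy of generation $k$ with an empty body has $|V(H)|$ tips, and each is missed with probability $e^{-\Omega(\ln n)}$. So this copy is clean w.h.p., and \eqref{eq:clean} completes the proof. \qed

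\section{Seven classes in the plane}
\label{sec:plane}

\begin{theorem}\label{thm:square}
Let $\X$ be the Euclidean unit square, let $\mu$ be uniform, and let $r=r(n)\to0$. If {\sf Density-cond} holds, then $w(G^*)=7$ w.h.p. The lower bound $w(G^*)\ge7$ holds w.h.p.\ whenever $r\to0$ and $nr^2\to\infty$, even if Definition \ref{def:ws}(a) is relaxed to allow arbitrary centers.
\end{theorem}

For the lower bound we rescale by $1/r$ and pass to a limit. The strict inequality in Definition \ref{def:ws}(b) is lost in the limit, and the clusters become compact sets with no particular structure. This leads to the following notion.

\begin{definition}\label{def:cover}
An \emph{admissible cover} is a family of non-empty compact sets, called \emph{tiles}, that cover $\R^2$ and are colored so that
\begin{itemize}
\item[(T1)] each tile has diameter at most $1$, and each point of a tile is at distance $1$ from at most one point of that tile;
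\item[(T2)] distinct tiles of the same color are at distance at least $1$.
\end{itemize}
\end{definition}

A compact subset of a closed disc of diameter $1$ satisfies (T1), since two points of the disc at distance $1$ are antipodal. So does any compact set of diameter less than $1$.

\begin{theorem}\label{thm:seven}
Every admissible cover uses at least seven colors.
\end{theorem}

\myparagraph{Remark.}
The proof follows the plan of Thomassen \cite{Tho}: with six colors a tile should have at most five neighbors, which is too few to fill the plane. Two things obstruct this plan here. First, a tile can touch two tiles of the same color, at the two ends of a diameter. We remove such contacts by studying unit circles about points where many colors meet, an idea that goes back to \cite{Woo,Tow}. Second, tiles can be disconnected, so their contact graph need not be planar. We replace Euler's formula by a rank count for a minimal chain modulo $2$, in the spirit of Fogelsanger's minimal cycles \cite{Fog}.

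We do not know whether the second half of (T1) can be dropped. If it can, then some unit disk graph needs seven colors in every subcoloring.

\subsection{Contacts between tiles}

Suppose, for a contradiction, that we have an admissible cover with colors $1,\dots,6$. By (T2), a set of diameter less than $1$ meets at most six tiles. In particular the cover is locally finite, and every union of tiles is closed. Call two distinct tiles \emph{linked} if they have at least two points in common.

\begin{claim}\label{claim:five}
Each tile is linked to at most five tiles.
\end{claim}
\begin{proof}
A tile $A$ meets no other tile of its own color. Suppose that it meets two tiles $B,B'$ of one color, and pick $x\in A\cap B'$. By (T2), every point of $A\cap B$ is at distance at least $1$ from $x$. By (T1), there is only one such point. So $A$ is linked to at most one tile of each of the other five colors.
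\end{proof}

\begin{lemma}\label{lem:four}
No point lies in four tiles.
\end{lemma}
\begin{proof}
Suppose that the origin lies in tiles $A_1,\dots,A_4$. Their colors are distinct, say $1,\dots,4$. Let $A$ be their union and let $S$ be the unit circle. By (T1),
\begin{equation}\label{eq:fourpoints}
|A\cap S|\le4 .
\end{equation}
By (T2), no other tile of colors $1,\dots,4$ meets the open unit disc. If $y\in S\setminus A$, then for $t<1$ close to $1$ the point $ty$ is outside $A$, and so lies in a tile of color $5$ or $6$. The union of the tiles of these two colors is closed. It therefore contains $S\setminus A$, and by \eqref{eq:fourpoints} it contains all of $S$.

A tile of color $5$ or $6$ that meets $S$ does so in a set of angular diameter at most $60^\circ$. Define the \emph{arc} of the tile to be the shortest closed arc containing this set. It has angle at most $60^\circ$, and its endpoints belong to the tile. Any point of $S$ in another tile of the same color is at least $60^\circ$ from both endpoints, so it lies outside the arc. Hence arcs of one color are disjoint, and the open gaps between them have angle at least $60^\circ$. In particular one color cannot cover $S$, so both colors occur.

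A gap of color $5$ is connected, and it is covered by finitely many disjoint closed arcs of color $6$. So it lies in one of them. Its angle is thus exactly $60^\circ$, and its closure is an arc of color $6$. The same holds with the two colors exchanged. Going around the circle, we find that $S$ consists of six arcs of angle $60^\circ$ with alternating colors. Let $y_1,\dots,y_6$ be their endpoints in cyclic order.

The points $y_{j-1},y_j,y_{j+1}$ are endpoints of four consecutive arcs. These arcs belong to two different tiles of color $5$ and two different tiles of color $6$. For $0<t<1$ we have
\[
|ty_j-y_j|<1\qquad\text{and}\qquad |ty_j-y_{j\pm1}|^2=t^2-t+1<1 .
\]
By (T2), the point $ty_j$ lies in no tile of color $5$ or $6$, so it lies in $A$. Letting $t\to1$ gives $y_j\in A$ for all six $j$, which contradicts \eqref{eq:fourpoints}.
\end{proof}

We can now remove the contacts that are not links.

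\begin{lemma}\label{lem:repair}
There are compact, possibly empty sets $A'$, one for each tile $A$, with the following properties. They cover the plane. Each $A'$ lies within distance $1/2$ of $A$. If $A\ne B$ and $A'\cap B'\ne\emptyset$, then $A$ and $B$ are linked.
\end{lemma}
\begin{proof}
Let $Z$ be the set of points $x$ such that $A\cap B=\{x\}$ for two distinct tiles $A,B$. This set is locally finite, and two tiles that share a point outside $Z$ are linked. Choose pairwise disjoint closed discs $D_x$ centered at the points $x\in Z$, of radius at most $1/2$, such that $D_x$ meets only tiles containing $x$.

By Lemma \ref{lem:four}, at most three tiles meet the circle $\partial D_x$. This circle is connected and avoids $Z$, so the links between these tiles form a connected graph. In a connected graph with at most three vertices, some vertex is adjacent to all the others. Let $A_x$ be such a tile, and give it the whole disc:
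\[
A'=\Big(A\setminus\bigcup_{x\in Z}\operatorname{int}D_x\Big)\ \cup\bigcup_{x:\,A_x=A}D_x .
\]
These sets are compact and cover the plane. Since $x\in A_x$, each $A'$ lies within $1/2$ of $A$.

Let $p\in A'\cap B'$ with $A\ne B$. Then $p$ is not interior to any of the discs, so $p\notin Z$. If $p\in A\cap B$, the two tiles are linked. Otherwise $p\in\partial D_x$ for some $x$, one of the two tiles is $A_x$, and the other contains $p$. They are then linked by the choice of $A_x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:seven}}

Let $\Gamma$ be the graph whose vertices are the tiles and whose edges are the linked pairs. We work in its clique complex with coefficients modulo $2$, so a chain is a finite set of simplices.

Let $m$ be large and put $Q=[-m,m]^2$. Only finitely many of the sets $A'$ meet $Q$. Triangulate $Q$ with mesh smaller than the distance between any two disjoint ones among them. Label each vertex $p$ of the triangulation by a tile $f(p)$ with $p\in f(p)'$. By Lemma \ref{lem:repair}, adjacent vertices get equal or linked labels. So $f$ is a simplicial map from $Q$ to the clique complex of $\Gamma$.

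Let $\gamma$ be the image under $f$ of the $1$-cycle $\partial Q$. Its vertices are tiles within distance $1/2$ of $\partial Q$. There are $O(m)$ such tiles, so Claim \ref{claim:five} gives $|\gamma|=O(m)$. The cycle $\gamma$ bounds the image of the $2$-chain $Q$. Let $\Sigma$ be a \emph{smallest} set of triangles of $\Gamma$ with $\partial\Sigma=\gamma$. We estimate $|\Sigma|$ in two ways.

\myparagraph{Lower bound on $|\Sigma|$.}
Pick a point $z_A$ in each tile $A$. Let $\zeta$ map the clique complex to the plane, affinely on each simplex, with $\zeta(A)=z_A$. The map $\zeta\circ f$ moves each vertex of the triangulation by less than $2$, and hence moves each point of $Q$ by less than $2$.

Let $p\in[-m+2,m-2]^2$. The straight-line homotopy shows that $\zeta(\gamma)$ is homologous to $\partial Q$ in $\R^2\setminus\{p\}$. So it is not a boundary there, and $p$ must lie in the image of a triangle of $\Sigma$. Each such image has sides at most $2$, and so has area at most $2$. Therefore
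\begin{equation}\label{eq:area}
|\Sigma|\ge2(m-2)^2 .
\end{equation}

\myparagraph{Upper bound on $|\Sigma|$.}
Consider the graph formed by the edges of the triangles in $\Sigma$. Let it have $v$ vertices, $e$ edges and $c$ components. By minimality, no non-empty subset of $\Sigma$ has zero boundary. This has two consequences. The boundaries of the triangles are linearly independent in the cycle space, so $|\Sigma|\le e-v+c$. Also, every component contains an edge of $\gamma$, so $c\le|\gamma|$.

Claim \ref{claim:five} gives $v\ge2e/5$. Every edge of this graph outside $\gamma$ lies in at least two triangles of $\Sigma$, so $2e\le3|\Sigma|+|\gamma|$. Combining these,
\[
|\Sigma|\ \le\ \frac35e+|\gamma|\ \le\ \frac9{10}|\Sigma|+\frac{13}{10}|\gamma| .
\]
Thus $|\Sigma|\le13|\gamma|=O(m)$. For large $m$ this contradicts \eqref{eq:area}. \qed

\subsection{Proof of Theorem \ref{thm:square}}

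A compactness argument, given in Appendix \ref{app:compact}, turns Theorem \ref{thm:seven} into a finite statement.

\begin{claim}\label{claim:finite}
There is an integer $m$ with the following property. Let $W\subset\R^2$ be finite, and suppose that every point of $[-m,m]^2$ is within $1/m$ of $W$. Then $W$ cannot be divided into clusters of six colors so that each cluster lies in a closed disc of diameter $1$ and distinct clusters of one color are more than $1$ apart.
\end{claim}

Suppose that $r\to0$ and $nr^2\to\infty$. For large $n$, the unit square contains a square of side $2mr$. Divide it into $(4m^2)^2$ cells of side $r/(2m)$. Each cell is empty with probability at most $\exp(-nr^2/(4m^2))=o(1)$, so w.h.p.\ all cells contain sample points. After translating and scaling by $1/r$, Claim \ref{claim:finite} gives $w(G^*)\ge7$, whatever centers are allowed.

{\sf Density-cond} implies $nr^2\to\infty$. Under this condition the hexagonal coloring gives $w(G^*)\le7$ w.h.p.; see Appendix \ref{app:hex}. \qed

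\appendix

\section{Proof of Claim \ref{claim:packing}}
\label{app:packing}

Every edge of $Y$ is a shortest path between its ends, so it contains at most four points of the set. This settles the stalk.

In a trunk or a branch, give each vertex the coordinates (row, position) in $\mathbb{Z}^2$. If the coordinates of two vertices differ by $\Delta$, then their distance $d$ in $Y$ satisfies
\[
\|\Delta\|_\infty\le d\le5\|\Delta\|_\infty+6 .
\]
The first inequality holds because every edge has length at least $1$, changes the position by at most $1$, and projects to at most one edge of the tree. For the second, start at the vertex in the later row and move to the earlier row, keeping the same position. This costs at most one rail and one rung per row. Then cross by rungs, after a detour of at most three rows each way if that row has none.

Replace each point of the set in this piece by a nearest end of its edge. This moves it by at most $1$, so the resulting coordinates lie in a square of side $4\delta+2$. If $\delta\ge16$, then they are pairwise more than $(\delta-8)/5\ge\delta/10$ apart in the maximum norm, so their number is bounded by an absolute constant. If $\delta<16$, then the square contains a bounded number of vertices. Each lies on at most six edges of the piece, and each edge contains at most four points of the set. \qed

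\section{Proof of Claim \ref{claim:finite}}
\label{app:compact}

Suppose that for every $m$ there is a set $W_m$ with such a division. Divide the plane into closed squares of side $1/2$. For each square $q$ and color $i$, at most one cluster of $W_m$ of color $i$ meets $q$. Call it $A_m(q,i)$, and put $A_m(q,i)=\emptyset$ if there is none. This set lies within distance $1$ of $q$.

The non-empty compact subsets of a compact set form a compact space in the Hausdorff metric. By a diagonal argument, we can pass to a subsequence along which
\begin{itemize}
\item each $A_m(q,i)$ is eventually empty, or converges to a non-empty compact set $A(q,i)$;
\item for all $q,q',i$, the equality $A_m(q,i)=A_m(q',i)$ eventually holds or eventually fails.
\end{itemize}
Give $A(q,i)$ color $i$, and identify equal limits of the same color. Each limit lies in a closed disc of diameter $1$, so (T1) holds. Distinct limits of one color come from distinct clusters, so (T2) holds.

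Every point of the plane is a limit of points of the sets $W_m$. Infinitely many of these lie in $A_m(q,i)$ for a single pair $(q,i)$, so the limits cover the plane. We have found an admissible cover with six colors, contrary to Theorem \ref{thm:seven}. \qed

\section{The upper bound in Theorem \ref{thm:square}}
\label{app:hex}

At a corner of the square, {\sf Density-cond} gives $\pi r^2/16\ge13\ln n/n$, that is, $n\pi r^2\ge208\ln n$.

Tile the plane by regular hexagons of circumradius $0.39r$ and use Isbell's $7$-coloring \cite{Soi}. Centers of equally colored hexagons are at least $\sqrt{21}\cdot0.39r$ apart. The hexagons themselves are thus at least $(\sqrt{21}-2)\cdot0.39r>r$ apart. Take as clusters the sample points in each hexagon. Then Definition \ref{def:ws}(b) holds.

For a hexagon that meets the square, let $z$ be the point of the square nearest to its center. Projection onto the square is $1$-Lipschitz, so the cluster lies within $0.39r$ of $z$. For (a), it suffices that the disc of radius $0.11r$ about $z$ contain a sample point.

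This disc has area at least $2.5\ln n/n$. If it lies inside the square, it is empty with probability at most $n^{-2.5}$, and there are $O(n)$ such discs. Otherwise at least a quarter of it lies inside the square, so it is empty with probability at most $n^{-0.625}$, and there are $O(1/r)=O(\sqrt n)$ such discs. A union bound shows that w.h.p.\ none of the discs is empty. \qed

\end{document}
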